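# Comparing stratification estimators of causal effects: a short proof by cancelling covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does a finer stratification estimate an average causal effect more precisely? Hahn and Herren (2022) answer with a finite-sample criterion that weighs the cost of splitting homogeneous strata against the gain from splitting heterogeneous ones. We prove the criterion without calculating either estimator's variance, by observing that a valid refinement leaves every between-stratum covariance unchanged. The original statement needs a sign correction and a convention for empty cells. We supply both, and show by example why they matter.

## 1. Introduction

This note concerns the choice between two nested stratifications of a discrete covariate, each of which removes confounding. Theorem 2 of Hahn and Herren (2022), their main result, says that the finer one has smaller variance exactly when $\nu<\eta$. Here $\nu$ totals the variance added in strata whose substrata are alike, and $\eta$ totals the variance removed in strata whose substrata differ.

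Their proof writes out both variances in terms of cell counts, establishes an inequality for the counts by induction, and then treats the two kinds of strata separately. The proof given here needs no variance formula, inequality or case analysis. Once we know the coarse stratum of each observation, the strata are independent, and each contributes the same amount in expectation to both estimators. The covariances between strata therefore agree, and what remains of the variance difference is $\nu-\eta$.

The theorem is not correct exactly as printed, so we specify three points.

- **Signs.** The displayed definitions of $\nu$ and $\eta$ in the original theorem both have the wrong sign. We use the signs of the authors' own appendix and verbal explanation.
- **Identification.** We require identification within each stratum. This is implied by their condition of mean conditional unconfoundedness.
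- **Empty cells.** Under independent sampling, the estimators are undefined with positive probability. The original calculation treats every cell average as unbiased, and we define the averages of empty cells so that this is true. If one instead conditions on there being no empty cell, the criterion is false in general, although the underlying identity has an exponentially small error.

Section 2 fixes the setting and Section 3 gives the proof. Section 4, on which the proof does not depend, examines the other readings of the theorem. Section 5 discusses earlier work.

## 2. Formal framework

### 2.1 Estimands and estimators

Let $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Z,Y)$. The covariate $X$ has finite support $\mathcal X$, the treatment $Z$ is binary, and $\mathbb E Y^2<\infty$. Assume
$$
0<\pi(x)=\mathbb P(Z=1\mid X=x)<1,\qquad \mathbb E(Y\mid X,Z)=\mu(X)+\tau(X)Z .
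$$
The average treatment effect (ATE) is $\mathbb E\,\tau(X)$. For a nonempty set $G\subseteq\mathcal X$, write
$$
p_G=\mathbb P(X\in G),\qquad \tau_G=\mathbb E(\tau(X)\mid X\in G),
$$
and let $\mu_{G,z}$ and $\sigma^2_{G,z}$ be the mean and variance of $Y$ given $X\in G$ and $Z=z$.

The *cell* $(G,z)$ consists of the observations with $X_i\in G$ and $Z_i=z$. It has size $N_{G,z}$ and average outcome $\bar Y_{G,z}$. Put
$$
N_G=N_{G,0}+N_{G,1},\qquad T_G=\frac{N_G}{n}\left(\bar Y_{G,1}-\bar Y_{G,0}\right).
$$

A *stratification* is a function on $\mathcal X$, and its *strata* are its level sets. Let $s$ refine $\lambda$. We use $j,k$ for strata of $\lambda$ and $g$ for strata of $s$. The two estimators are
$$
\bar\tau^\lambda=\sum_j T_j,\qquad \bar\tau^s=\sum_j S_j,\qquad\text{where } S_j=\sum_{g\subseteq j}T_g .
$$

### 2.2 Valid stratifications

**Definition 1.** A stratification is *valid* if $\mu_{G,1}-\mu_{G,0}=\tau_G$ for each of its strata $G$.

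Mean conditional unconfoundedness of $s$ is the condition that $Z$ be independent of $(\mu(X),\tau(X))$ given $s(X)$. It gives $\mu_{g,z}=\mathbb E(\mu(X)+z\tau(X)\mid X\in g)$, and hence validity.

Hahn and Herren take $\lambda$ to be the principal deconfounding function, $\lambda(X)=\mathbb P(Z=1\mid\mu(X),\tau(X))$. The law of $Z$ given $(\mu(X),\tau(X))$ depends only on $\lambda(X)$, so this choice satisfies mean conditional unconfoundedness. This is the propensity score argument of Rosenbaum and Rubin (1983). Our proof allows any valid $\lambda$.

### 2.3 Empty cells

When $N_{G,z}=0$, set $\bar Y_{G,z}=W_{G,z}$. These *stand-ins* have mean $\mu_{G,z}$ and finite variance, and are independent of one another and of the sample.

The simplest choice is $W_{G,z}=\mu_{G,z}$, which assigns no sampling error to an empty cell. Another is a supplementary observation from that cell, not counted in $N_G$. The theorem holds for every choice. No choice changes an estimator on a sample where it was already defined.

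## 3. Optimal statistical control

### 3.1 The variance criterion

Following Hahn and Herren, sort the strata of $\lambda$ into three classes:

- $\mathcal A$ contains the strata that $s$ does not split.
- $\mathcal B$ contains the split strata $j$ for which, in each arm $z$, the pair $(\mu_{g,z},\sigma^2_{g,z})$ is the same for all $g\subseteq j$.
- $\mathcal C$ contains the other split strata.

Define
$$
\nu=\sum_{b\in\mathcal B}\big[\mathbb V(S_b)-\mathbb V(T_b)\big],\qquad
\eta=\sum_{c\in\mathcal C}\big[\mathbb V(T_c)-\mathbb V(S_c)\big].
$$

**Theorem 1** (Hahn and Herren's Theorem 2, with corrected signs). *Let $\lambda$ and $s$ be valid, with $s$ refining $\lambda$. For every $n\ge1$,*
$$
\mathbb V(\bar\tau^s)-\mathbb V(\bar\tau^\lambda)=\nu-\eta. \tag{1}
$$
*In particular, $\mathbb V(\bar\tau^s)<\mathbb V(\bar\tau^\lambda)$ if $\nu<\eta$, and $\mathbb V(\bar\tau^s)\ge\mathbb V(\bar\tau^\lambda)$ otherwise.*

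*Proof.* Let $L=(\lambda(X_1),\dots,\lambda(X_n))$, and take a nonempty $G\subseteq j$. Given $L$ and the membership of the cells $(G,0)$ and $(G,1)$, each outcome in $(G,z)$ has mean $\mu_{G,z}$, as does its stand-in. Since $\mathbb E(N_G\mid L)=N_j\,p_G/p_j$,
$$
\mathbb E(T_G\mid L)=\frac{N_j}{n}\,\frac{p_G}{p_j}\,(\mu_{G,1}-\mu_{G,0}). \tag{2}
$$
Validity and the identity $\sum_{g\subseteq j}p_g\tau_g=p_j\tau_j$ now give
$$
\mathbb E(S_j\mid L)=\frac{N_j\tau_j}{n}=\mathbb E(T_j\mid L).
$$
Given $L$, the observations remain independent, and distinct strata use disjoint sets of observations and stand-ins. For $j\ne k$, the law of total covariance therefore yields
$$
\operatorname{Cov}(S_j,S_k)=\operatorname{Cov}\!\left(\frac{N_j\tau_j}{n},\frac{N_k\tau_k}{n}\right)=\operatorname{Cov}(T_j,T_k).
$$
Hence $\mathbb V(\bar\tau^s)-\mathbb V(\bar\tau^\lambda)=\sum_j[\mathbb V(S_j)-\mathbb V(T_j)]$. This equals $\nu-\eta$, because $S_j=T_j$ for $j\in\mathcal A$. ∎

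The original display defines $-\nu$ and $-\eta$ in place of $\nu$ and $\eta$. By (1), that version gives the wrong ordering whenever the two variances differ.

### 3.2 The cost of overstratification

Theorem 1 does not use the sign of $\nu$. The induction in the original appendix shows in addition that, when all cells are occupied, splitting a homogeneous stratum cannot help. This also has a direct proof.

Assume $n\ge2|s(\mathcal X)|$, and let $O$ be the event that every cell $(g,z)$ is occupied. A superscript $+$ marks a quantity computed conditionally on $O$.

**Proposition 1.** *We have $\nu^+\ge0$. If $\mathcal C$ is empty, then $\mathbb V^+(\bar\tau^s)-\mathbb V^+(\bar\tau^\lambda)=\nu^+$.*

*Proof.* Condition on any value of $(s(X_i),Z_i)_{i\le n}$ for which $O$ holds. The outcomes are then independent. For $b\in\mathcal B$, those in cell $(b,z)$ share the mean $\mu_{b,z}$ and the variance $\sigma^2_{b,z}$.

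Apart from the sign of its arm, an observation $i$ in cell $(g,z)$ has weight $a_i=N_g/(nN_{g,z})$ in $S_b$. These weights sum to $N_b/n$ over the cell $(b,z)$. Thus $T_b$ is obtained by replacing them with their average $\bar a_{b,z}$. The replacement preserves the conditional mean and lowers the conditional variance by
$$
\sum_{z=0}^1\sigma^2_{b,z}\sum_{i\in(b,z)}(a_i-\bar a_{b,z})^2\ \ge 0.
$$
The law of total variance gives $\nu^+\ge0$. If $\mathcal C$ is empty, making the replacement in every $b$ turns $\bar\tau^s$ into $\bar\tau^\lambda$. The conditional mean is again preserved and the reductions add, which proves the second claim. ∎

## 4. Vignettes

### 4.1 Can we condition on occupied cells instead?

In general we cannot. Let $X$ take the values $1,2,3$ with probabilities $\frac12,\frac14,\frac14$, and set
$$
\pi=\left(\tfrac12,\tfrac12,\tfrac13\right),\qquad \tau=(1,-1,t),\qquad Y=\tau(X)Z,
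$$
where $t\ne\pm1$. Since $\tau$ is one-to-one, the principal deconfounding function is $\lambda=\pi$. Take $s(x)=x$, so that $c=\{1,2\}\in\mathcal C$ and $a=\{3\}\in\mathcal A$.

Let $n=7$. On $O$, one of the six cells holds two observations and the others hold one each. By the multinomial formula, the conditional probability that a cell is the doubled one equals its population probability.

| Doubled cell $(x,z)$ | Probability | $7S_c$ | $7T_c$ | $7S_a=7T_a$ |
|---|---|---|---|---|
| $(1,1)$ | $1/4$ | $1$ | $5/3$ | $2t$ |
| $(1,0)$ | $1/4$ | $1$ | $0$ | $2t$ |
| $(2,1)$ | $1/8$ | $-1$ | $-5/3$ | $2t$ |
| $(2,0)$ | $1/8$ | $-1$ | $0$ | $2t$ |
| $(3,0)$ or $(3,1)$ | $1/4$ | $0$ | $0$ | $3t$ |

The table gives $\mathbb V^+(7S_c)=396/576$, $\mathbb V^+(7T_c)=575/576$ and $2\operatorname{Cov}^+(7T_a,7S_c-7T_c)=-t/48$. Therefore
$$
\nu^+=0,\qquad \eta^+=\frac{179}{49\cdot576},\qquad
\mathbb V^+(\bar\tau^s)-\mathbb V^+(\bar\tau^\lambda)=-\frac{179+12t}{49\cdot576}.
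$$
Refinement helps at $t=0$ and hurts at $t=-15$, while $\nu^+$ and $\eta^+$ stay the same. No criterion based on these two numbers alone can be correct, whichever signs are used.

The discrepancy is nevertheless controlled by the probability of an empty cell. Let $J$ be the number of strata of $\lambda$, and put
$$
M=\max_{x,z}\mathbb E(Y^2\mid X=x,Z=z),\qquad q=\min_{g,z}\mathbb P(X\in g,Z=z)>0.
$$

**Proposition 2.** *Under the assumptions of Theorem 1, for $n\ge2|s(\mathcal X)|$,*
$$
\left|\mathbb V^+(\bar\tau^s)-\mathbb V^+(\bar\tau^\lambda)-(\nu^+-\eta^+)\right|\le 48\,(J+1)\,M\,|s(\mathcal X)|\,(1-q)^n .
$$

The conditional criterion is thus correct whenever $|\nu^+-\eta^+|$ exceeds this bound. The proof is in Appendix A.

### 4.2 Identification through cancelling biases

A stratification may recover the ATE only because its biases cancel across strata. This is not enough for the criterion.

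Let $X=(H,U,V)$ have independent coordinates, with $\mathbb P(H=1)=\frac13$, $\mathbb P(H=2)=\frac23$, and $U,V$ uniform on $\{-1,1\}$. Use constant stand-ins, and set
$$
\pi(X)=H/3+U/6,\qquad Y=\beta_HV+tZ,\qquad(\beta_1,\beta_2)=(2,-1).
$$
The principal deconfounding function is $H/3$. Let $s$ split each stratum $\{H=h\}$ into the set $\{U=V\}$ and two single points. The contrast $\mu_{g,1}-\mu_{g,0}$ equals $t+3\beta_h/4$ on the first set and $t$ on the single points.

Equation (2) does not require validity, and gives $\mathbb E(S_h\mid L)=N_h\theta_h/n$ with $\theta_h=t+3\beta_h/8$. Since $\frac13\theta_1+\frac23\theta_2=t$, the estimator $\bar\tau^s$ is unbiased. However, $\operatorname{Cov}(N_1,N_2)=-2n/9$, so the covariance calculation in Theorem 1 now gives
$$
\mathbb V(\bar\tau^s)-\mathbb V(\bar\tau^\lambda)-(\nu-\eta)=-\frac{4}{9n}(\theta_1\theta_2-t^2)=\frac1n\left(\frac18-\frac t6\right).
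$$
Changing $t$ shifts both estimators by a constant and leaves their variances fixed. Yet $\nu-\eta$ takes both signs as $t$ varies.

## 5. Discussion

**The original criterion.** The criterion, the three classes of strata and the conclusion of Proposition 1 are due to Hahn and Herren (2022). Their appendix separates the classes without discussing the covariances that random stratum sizes create between them. The proof above shows that the cancellation of between-stratum covariances is all the criterion requires. Herren and Hahn (2023) return to the special case of two homogeneous substrata of equal size, using negative binomial moments (expectations of reciprocals of shifted binomial counts) and a calculus argument.

**Post-stratification.** The tools used here are standard. Conditioning on realized stratum sizes is central to Holt and Smith (1979). Miratrix, Sekhon and Yu (2013) derive finite-sample variances for post-stratified experiments, conditional on the estimator being defined, and show that poorly chosen strata can increase variance. Mozer, Pashley and Miratrix (2026, Appendix A.2) also use equality of conditional means to simplify a variance comparison, in a different sampling problem. The weight argument in Proposition 1 is the simplest case of the Gauss–Markov argument.

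**Choosing adjustment sets.** Rotnitzky and Smucler (2020) compare asymptotic variances when precision variables are added or overadjustment variables are removed. Rutsch, Magliacane and van der Pas (2025) give finite-sample comparisons in linear Gaussian models. None of these results is needed for the proofs here.

## References

Hahn, P. R. and Herren, A. (2022). Feature selection in stratification estimators of causal effects: lessons from potential outcomes, causal diagrams, and structural equations. arXiv:2209.11400.

Herren, A. and Hahn, P. R. (2023). On true versus estimated propensity scores for treatment effect estimation with discrete controls. arXiv:2305.11163.

Holt, D. and Smith, T. M. F. (1979). Post stratification. *Journal of the Royal Statistical Society, Series A* **142**, 33–46.

Miratrix, L. W., Sekhon, J. S. and Yu, B. (2013). Adjusting treatment effect estimates by post-stratification in randomized experiments. *Journal of the Royal Statistical Society, Series B* **75**, 369–396.

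Mozer, R., Pashley, N. E. and Miratrix, L. (2026). Stratified sampling for model-assisted estimation with surrogate outcomes. arXiv:2602.12992.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* **70**, 41–55.

Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research* **21**. Preprint arXiv:1912.00306.

Rutsch, N., Magliacane, S. and van der Pas, S. L. (2025). Finite sample-optimal adjustment sets in linear Gaussian causal models. arXiv:2506.12869.

## Appendix A. Proof of Proposition 2

The stand-ins play no role on $O$, so take $W_{G,z}=\mu_{G,z}$. By the union bound,
$$
\varepsilon=\mathbb P(O^c)\le2|s(\mathcal X)|(1-q)^n.
$$

Let $R$ be any of $S_j$, $T_j$, $\bar\tau^s$ or $\bar\tau^\lambda$. Given all the pairs $(X_i,Z_i)$, each cell average or stand-in has $L^2$ norm at most $\sqrt M$. The weights $N_G/n$ appearing in $R$ sum to at most one, so the conditional $L^2$ norm of $R$ is at most $2\sqrt M$. It follows that the variances of $R$ given $O$ and given $O^c$ lie in $[0,4M]$, and that the corresponding means differ by at most $4\sqrt M$.

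By the law of total variance,
$$
\mathbb V(R)-\mathbb V^+(R)=\varepsilon\big[\mathbb V(R\mid O^c)-\mathbb V^+(R)\big]+\varepsilon(1-\varepsilon)\big[\mathbb E(R\mid O^c)-\mathbb E^+(R)\big]^2,
$$
which lies in $[-4M\varepsilon,\,20M\varepsilon]$. Conditioning on $O$ therefore changes a difference of two such variances by at most $24M\varepsilon$. Identity (1) contains at most $J+1$ such differences, so its conditional version has error at most $24(J+1)M\varepsilon$. The bound on $\varepsilon$ completes the proof. ∎
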